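\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The method of ellipcenters with momentum: an $O(1/k^2)$ bound
and the failure of uniform acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Behling, Guigues, and Oviedo proved that their method of ellipcenters with
momentum (MomME) converges linearly on a convex quadratic with condition number
$\kappa$. Their factor, $1-16/\kappa+O(\kappa^{-2})$, is that of the method
without momentum. For the same algorithm, we lower the factor to
$1-32/\kappa+O(\kappa^{-2})$ and prove
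$f(x_k)-f(x_*)\le\lambda_{\max}\|x_0-x_*\|^2/(2(2k+1)^2)$, which is within a
factor $4$ of the lower bound for Krylov methods. A fixed relative accuracy
therefore costs $O(\sqrt\kappa)$ iterations instead of $O(\kappa)$. We also show
that, unlike conjugate gradients, MomME satisfies no bound $Ce^{-ck/\sqrt\kappa}$
on the relative error with absolute constants $C,c>0$.

\medskip
\noindent\textbf{Keywords.} Quadratic optimization, ellipcenter, momentum,
worst-case complexity, Jacobi matrices.

\section{Introduction}

We study how much momentum accelerates the method of ellipcenters (ME) on the
problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and
$\kappa=\lambda_n/\lambda_1>1$. The minimizer is denoted by $x_*$.

Let us recall the method. From $x_k$, ME follows the negative gradient until it
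meets the level set of $x_k$ again. The gradients at these two points span a
plane that cuts the level set in an ellipse, and ME moves to its center. As noted
in \cite{BC}, on \eqref{prob} this is Forsythe's optimum $2$-gradient method
\cite{For}. Behling, Guigues, and Oviedo \cite{BGO} added an exact search on the
line joining this center to $x_{k-1}$ and called the result MomME. Their
Theorem~3.1 gives
\begin{equation}\label{old}
f(x_k)-f(x_*)\le\eta^k\,(f(x_0)-f(x_*)),\qquad
\eta:=\frac{(\kappa-1)^4}{(\kappa^2+6\kappa+1)^2}.
\end{equation}
To our knowledge this is the best available bound for MomME. It gives no credit
to momentum, although in the experiments of \cite{BGO} MomME often keeps pace
with the conjugate gradient method (CG).

We make three contributions, all for the unmodified algorithm in exact
arithmetic. First, we replace $\eta$, over any two consecutive iterations, by
\begin{equation}\label{new}
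\tilde\eta:=\frac{\eta}{2-\eta}
=\frac{(\kappa-1)^4}{\kappa^4+28\kappa^3+70\kappa^2+28\kappa+1}.
\end{equation}
Second, we prove a bound of the optimal order $1/k^2$, which shows that
$\lceil\frac12\sqrt{\kappa/\epsilon}\,\rceil$ iterations give relative accuracy
$\epsilon$. Third, we show that the CG complexity
$O(\sqrt\kappa\ln(1/\epsilon))$ is false for MomME.

Several ideas come from earlier work. Searching through the previous iterate is
the device of parallel tangents \cite{SBK}, and adding the last step to a
restarted Krylov space is that of LGMRES \cite{BJM}. Local orthogonality
relations like Lemma~\ref{orth}(A) are known for CG with a variable
preconditioner, which in general can be as slow as steepest descent \cite{KL}.
Our auxiliary sequence $(v_k)$ is in the spirit of Nesterov's \cite{Nes} and of
the analysis of CG in \cite{KV}. The lower bound builds on the observation of
Crowder and Wolfe \cite{CW} and Powell \cite{Pow} that a wrong initial direction
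slows CG down. The difficulty is to make MomME reach such a state from its own
initialization, and for this we use the classical theory of finite-gap Jacobi
matrices \cite{SY,Tes}. We take the term \emph{uniformly accelerated} from
\cite{KDG}, whose lower bounds for subspace methods use nonquadratic functions.

Section~\ref{sec:up} contains the upper bounds and Section~\ref{sec:low} the
lower bound. Two estimates from potential theory are proved in the Appendix.

\section*{Notation and terminology}

We write $\ip xy=x^Ty$ and $\ip xy_A=x^TAy$, with norms $\|\cdot\|$ and
$\|\cdot\|_A$. Vectors with $\ip xy_A=0$ are called $A$-conjugate. A scalar added
to a matrix stands for a multiple of the identity. The Cauchy transform of a
measure $\rho$ is $\int(t-z)^{-1}d\rho(t)$, and $\rho'$ is the density of the
absolutely continuous part of $\rho$. Boundary values are taken from the upper
half-plane.

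\section{The method of ellipcenters with momentum}\label{sec:up}

\subsection{Algorithm}

Let $g_k=\nabla f(x_k)$ and $\mathcal K_k=\operatorname{span}(g_k,Ag_k)$. MomME
\cite[Algorithm~2]{BGO} computes the minimizer $\tilde x_{k+1}$ of $f$ on
$x_k+\mathcal K_k$. It sets $x_1=\tilde x_1$ and, for $k\ge1$,
\[
x_{k+1}=(1-\mu_k)\tilde x_{k+1}+\mu_kx_{k-1},
\]
where $\mu_k\in\R$ minimizes $f(x_{k+1})$. We use tolerance zero and keep the
sequence constant once it reaches $x_*$. Put
\begin{gather*}
e_k=x_k-x_*,\quad \tilde e_k=\tilde x_k-x_*,\quad
d_k=e_k-\tilde e_{k+1},\quad s_k=e_{k+1}-e_k,\\
E_k=\|e_k\|_A^2=2(f(x_k)-f(x_*)),\quad D_k=\|d_k\|_A^2,\quad S_k=\|s_k\|_A^2,
\end{gather*}
with $s_{-1}=0$ and $1/S_{-1}=0$. The vector $\tilde e_{k+1}$ is $A$-conjugate to
$\mathcal K_k$. The Chebyshev polynomial of degree two gives
$\|\tilde e_{k+1}\|_A^2\le\eta E_k$ \cite[proof of Theorem~2.7]{BGO}, that is,
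\begin{equation}\label{Dk}
D_k\ge(1-\eta)E_k .
\end{equation}

\subsection{Properties of MomME}

The first lemma shows that the line search in fact minimizes $f$ on all of
$x_k+\operatorname{span}(g_k,Ag_k,s_{k-1})$.

\begin{lemma}\label{orth}
For every $k\ge0$ with $e_k\ne0$:
\begin{itemize}
\item[(A)] $e_{k+1}$ is $A$-conjugate to $\mathcal K_k$, $s_{k-1}$, and $s_k$. In
particular $S_k=E_k-E_{k+1}>0$.
\item[(B)] We have
\begin{equation}\label{three}
\frac{d_k}{D_k}=\frac{s_{k-1}}{S_{k-1}}-\frac{s_k}{S_k},\qquad
\frac1{D_k}=\frac1{S_{k-1}}+\frac1{S_k}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Both parts are clear for $k=0$. Let $k\ge1$ and argue by induction.

(A) For $j=1,2$ we have $\ip{e_{k-1}}{A^je_k}_A=\ip{e_k}{A^je_{k-1}}_A=0$. Thus
$e_{k-1}$ is $A$-conjugate to $\mathcal K_k$. So is $\tilde e_{k+1}$, and hence so
is $e_{k+1}$. The line search makes $e_{k+1}$ $A$-conjugate to
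$\tilde e_{k+1}-e_{k-1}=s_{k-1}-d_k$. Since $d_k\in\mathcal K_k$, it is
$A$-conjugate to $s_{k-1}$ and to $s_k=-(1-\mu_k)d_k-\mu_ks_{k-1}$.

(B) Since $f$ decreases strictly, $\mu_k\ne1$, so
$d_k\in\operatorname{span}(s_{k-1},s_k)$. By (A), these two steps are
$A$-conjugate. Moreover $\ip{d_k}{e_{k\pm1}}_A=0$ and $\ip{d_k}{e_k}_A=D_k$, so
$\ip{d_k}{s_{k-1}}_A=D_k=-\ip{d_k}{s_k}_A$. This gives the first identity, and
taking norms gives the second.
\end{proof}

We now define $v_{-1}=e_0$ and, as long as $e_{k+1}\neq0$,
\begin{equation}\label{vk}
v_k=\frac{E_ke_{k+1}-E_{k+1}e_k}{S_k}
=e_k+\frac{E_k}{S_k}s_k=e_{k+1}+\frac{E_{k+1}}{S_k}s_k .
\end{equation}
Let $N_k=\|v_k\|_A^2$. Lemma~\ref{orth}(A) gives $N_k=E_kE_{k+1}/S_k$, so that
\begin{equation}\label{Nk}
N_{-1}=E_0,\qquad \frac1{N_k}=\frac1{E_{k+1}}-\frac1{E_k}.
\end{equation}
The key fact is that the \emph{Euclidean} norm of $v_k$ decreases.

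\begin{lemma}\label{pot}
If $e_{k+1}\ne0$, then
$\lambda_n(\|v_{k-1}\|^2-\|v_k\|^2)\ge N_{k-1}+3N_k$.
\end{lemma}

\begin{proof}
Here $\dim\mathcal K_k=2$, since otherwise $\tilde e_{k+1}=0$. Let $C$ be the
compression of $A$ to $\mathcal K_k$, written in an orthonormal basis whose first
vector is $g_k/\|g_k\|$. Its eigenvalues satisfy
$0<\xi_1\le C_{22}\le\xi_2\le\lambda_n$. With $\sigma=1/\xi_1+1/\xi_2$ and
$\beta=1/C_{22}$, we thus have
\begin{equation}\label{sb}
\sigma-\beta\ge1/\lambda_n,\qquad\sigma+\beta\ge3/\lambda_n .
\end{equation}
From $d_k=C^{-1}g_k$ we get $D_k=\|g_k\|^2C_{22}/\det C$ and, by the
Cayley--Hamilton theorem,
\[
d_k=\sigma g_k-\beta D_k\,Ag_k/\|g_k\|^2 .
\]
Lemma~\ref{orth}(A) and \eqref{vk} give
\[
\ip{g_k}{v_{k-1}+v_k}=E_k,\qquad
\ip{Ag_k}{v_{k-1}+v_k}=\|g_k\|^2(N_{k-1}-N_k)/E_k .
\]
By \eqref{three}, $v_{k-1}-v_k=E_kd_k/D_k$ and $E_k^2/D_k=N_{k-1}+N_k$. Therefore
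\[
\|v_{k-1}\|^2-\|v_k\|^2=\frac{E_k}{D_k}\ip{d_k}{v_{k-1}+v_k}
=(\sigma-\beta)N_{k-1}+(\sigma+\beta)N_k,
\]
and \eqref{sb} completes the proof.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{upper}
For every $x_0\in\R^n$ and $k\ge0$, the iterates of MomME satisfy
\begin{align}
f(x_{k+2})-f(x_*)&\le\tilde\eta^{\,2}\,(f(x_k)-f(x_*)),\label{A}\\
f(x_k)-f(x_*)&\le\frac{\lambda_n\|x_0-x_*\|^2}{2(2k+1)^2},\label{B}\\
f(x_k)-f(x_*)&\le\frac{\kappa-1}{\kappa-1+4k^2}\,(f(x_0)-f(x_*)),\label{C}
\end{align}
where $\tilde\eta<\eta$ is given by \eqref{new}.
\end{theorem}

\begin{proof}
In each inequality we may assume that the left-hand side is positive. Let
$s=E_{k+1}/E_k$ and $t=E_{k+2}/E_{k+1}$. By the inequality of arithmetic and
geometric means, \eqref{three}, and \eqref{Dk},
\[
\frac2{1-\sqrt{st}}\le\sum_{j\ge0}(s^j+t^j)=\frac1{1-s}+\frac1{1-t}
=1+\frac{E_{k+1}}{D_{k+1}}\le1+\frac1{1-\eta}=\frac2{1-\tilde\eta}.
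\]
This proves \eqref{A}. Next, sum Lemma~\ref{pot} over the first $k$ iterations and
use $\lambda_n\|v_{k-1}\|^2\ge N_{k-1}$ to obtain
\begin{equation}\label{sum}
N_{-1}+4\sum_{j=0}^{k-1}N_j\le\lambda_n\|e_0\|^2 .
\end{equation}
By \eqref{Nk}, $\sum_{j=-1}^{k-1}1/N_j=1/E_k$. The Cauchy--Schwarz inequality
then gives $(2k+1)^2\le\lambda_n\|e_0\|^2/E_k$, which is \eqref{B}. Finally,
\eqref{sum} implies $4\sum_{j=0}^{k-1}N_j\le(\kappa-1)E_0$. In the same way we get
$4k^2\le(\kappa-1)E_0(1/E_k-1/E_0)$, which is \eqref{C}.
\end{proof}

Let $K(\kappa,\epsilon)$ be the least $k$ such that $E_k\le\epsilon E_0$ on all
instances with condition number $\kappa$. For fixed $\epsilon$, \eqref{old} gives
$K(\kappa,\epsilon)=O(\kappa)$. Theorem~\ref{upper} gives the following.

\begin{corollary}\label{cor}
For $0<\epsilon<1$,
\[
K(\kappa,\epsilon)\le\min\left\{\left\lceil\frac12\sqrt{\frac\kappa\epsilon}\,\right\rceil,\
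2\left\lceil\frac{\ln(1/\epsilon)}{2\ln(1/\tilde\eta)}\right\rceil\right\}.
\]
\end{corollary}

\begin{remark}\rm
Together with $E_1\le\eta E_0$, \eqref{A} improves \eqref{old} for every $k\ge2$.
To judge the constants, note that $e_k=P(A)e_0$ with $P(0)=1$ and $\deg P\le2k$.
By the classical lower bounds \cite{Nem}, there are instances on which every such
$P$ has $\|P(A)e_0\|_A^2\ge\lambda_n\|e_0\|^2/(4k+1)^2$. There are also instances
on which every such $P$ has
$\|P(A)e_0\|_A^2\ge E_0/T_{2k}(\frac{\kappa+1}{\kappa-1})^2$, with $T_{2k}$ the
Chebyshev polynomial. Thus \eqref{B} is optimal within a factor $4$. Since
$\tilde\eta=1/T_4(\frac{\kappa+1}{\kappa-1})$, \eqref{A} is attained at $k=0$.
\end{remark}

\section{MomME is not uniformly accelerated}\label{sec:low}

In this section we show that the polynomial decay in $k/\sqrt\kappa$ given by
\eqref{C} cannot be made exponential.

\begin{theorem}\label{lower}
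For every $\delta>0$ there is $c_\delta>0$ with the following property. For every
$M>0$ and all sufficiently large $\kappa$, there are an instance of \eqref{prob}
with condition number $\kappa$ and a point $x_0\neq x_*$ for which MomME satisfies
\[
f(x_k)-f(x_*)\ge c_\delta\,e^{-\delta k/\sqrt\kappa}\,(f(x_0)-f(x_*)),
\qquad0\le k\le M\sqrt\kappa .
\]
\end{theorem}

Taking $\delta$ small and then $M$ large gives the next corollary.

\begin{corollary}
There are no constants $C,c>0$ such that $E_k\le Ce^{-ck/\sqrt\kappa}E_0$ for all
instances and all $k$. Moreover,
\[
\lim_{\epsilon\to0}\ \liminf_{\kappa\to\infty}
\frac{K(\kappa,\epsilon)}{\sqrt\kappa\,\ln(1/\epsilon)}=\infty .
\]
\end{corollary}

For fixed small $\epsilon$, the order of $K(\kappa,\epsilon)$ is therefore exactly
$\sqrt\kappa$. We do not determine its exact dependence on $\epsilon$, and
Theorem~\ref{lower} does not exclude an accelerated bound whose prefactor grows
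with $\kappa$.

\subsection{Polynomial form of MomME}

Let $\nu$ be a linear functional on polynomials in $\lambda$, for instance a
measure. Given real polynomials $Y_k$ of degree at most two, put $\psi_{-1}=0$,
$\psi_0=1$, and $\psi_{k+1}=Y_k\psi_k-\psi_{k-1}$. We call $Y_0,\dots,Y_{K-1}$
\emph{adapted} to $\nu$ if, for $k<K$,
\begin{equation}\label{adapt}
\nu[Y_k\psi_k^2]=\nu[\lambda Y_k\psi_k^2]=0,\qquad
\nu\Big[\frac{Y_k(0)-Y_k}{\lambda}\,\psi_k^2\Big]=1 .
\end{equation}
Given $\psi_k$, this is a $3\times3$ linear system for $Y_k$. By induction it
implies $\nu[\psi_k\psi_{k+1}]=\nu[\lambda\psi_k\psi_{k+1}]=0$.

Suppose that $\nu$ is a positive measure on $[\frac12,\infty)$ with infinite
support and finite moments up to order $4K+2$. Gaussian quadrature for
$d\nu/\lambda$ gives a positive measure $\bar\nu$, on $2K+1$ points of the convex
hull of the support, with the same moments of orders $-1,\dots,4K$. The
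\emph{associated instance} has these points on the diagonal of a diagonal matrix
$A$, and the square roots of their weights as the entries of $g_0$.

\begin{lemma}\label{poly}
Let $Y_0,\dots,Y_{K-1}$ be adapted to such a measure, and put
$\omega_k=\psi_k(0)$. Then $\deg Y_k=2$ for $k<K$ and $\omega_k>0$ for $k\le K$. On
the associated instance, $e_k=\psi_k(A)e_0/\omega_k$ for $k\le K$ and
$S_k=1/(\omega_k\omega_{k+1})$ for $k<K$.
\end{lemma}

\begin{proof}
Assume the claims up to $e_k$ and $S_{k-1}$, with $k<K$. Then $g_k$ has at least
three nonzero entries. Write $\tilde e_{k+1}=P(A)e_k$, where $P(0)=1$ and $P$ is the
orthogonal polynomial of degree two for $\psi_k^2\,d\bar\nu$. The first two
conditions in \eqref{adapt} give $Y_k=Y_k(0)P$, and the third gives
$Y_k(0)\omega_k^2D_k=1$. By \eqref{three},
$\tilde e_{k+1}/D_k=e_{k+1}/S_k+e_{k-1}/S_{k-1}$. Dividing by $\omega_k$, we get
$\psi_{k+1}(A)e_0=e_{k+1}/(\omega_kS_k)$. Also
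$\omega_{k+1}=(1/D_k-1/S_{k-1})/\omega_k=1/(\omega_kS_k)$.
\end{proof}

We shall use the functions
\[
G_k(z)=\nu\Big[\frac{\psi_k^2}{\lambda-z}\Big],\qquad
W_k(z)=\nu\Big[\frac{\psi_k\psi_{k+1}}{\lambda-z}\Big],\qquad
\Delta_T=(1+2W_{T-1})^2-4G_{T-1}G_T .
\]
The proof of Theorem~\ref{lower} has two stages. In the first, we drive MomME to
a state where $\Delta_T$ is negative at points much smaller than the eigenvalues.
In the second, we add eigenvalues so that from then on MomME converges as if those
points belonged to the spectrum. The first stage is the following lemma, proved in
the next two subsections.

\begin{lemma}\label{pump}
For every $\ell\in(0,1/8)$ there are $T\ge1$, a finitely supported positive measure
$\nu_0$ on $[2,\infty)$, and adapted $Y_0,\dots,Y_{T-1}$ such that the systems
\eqref{adapt} are nonsingular and $\Delta_T<0$ on $[\ell,1]$.
\end{lemma}

\subsection{A reduced iteration}

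The following recursion will turn out to describe MomME when $A$ has the
eigenvalues $2$, $3$, and a distant cluster. The numbers $\tau_k$ are controls
supplied by the cluster.

Let $A_0=\operatorname{diag}(2,3)$ and $\chi(z)=(2-z)(3-z)$. Starting from
$q_0\in\R^2$ and $\beta_0>0$, with $a_{-1}=\tau_{-1}=0$, define
\begin{equation}\label{red}
\begin{gathered}
\theta_k=\frac{1-\|q_k\|^2}{\beta_k},\qquad
w_k=(\theta_k-A_0)q_k-a_{k-1}q_{k-1},\qquad u_k=\ip{q_k}{w_k},\\
a_k=\Big(\frac{u_k-\tau_k}{\beta_k}\Big)^{1/2},\qquad
q_{k+1}=\frac{w_k}{a_k},\qquad
\beta_{k+1}=\frac{u_k-\tau_{k-1}}{a_k^2}.
\end{gathered}
\end{equation}
Note that $\beta_{k+1}-\beta_k=(\tau_k-\tau_{k-1})/a_k^2$. A finite run is
\emph{admissible} if $u_k>\max\{0,\tau_k,\tau_{k-1}\}$ at each step, the last
control is zero, and the nonzero controls are at least three indices apart and
satisfy $\tau_k<\beta_ka_{k+1}^2$. Put
\begin{gather*}
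F_k=\beta_k+\ip{q_k}{(A_0-z)^{-1}q_k},\qquad
F_k^+=u_k-\tau_{k-1}+\ip{w_k}{(A_0-z)^{-1}w_k},\\
V_k=\ip{q_k}{(A_0-z)^{-1}w_k},\qquad h_k=1-\beta_kz,\qquad
I_k=F_kF_k^+-V_k^2-h_kV_k .
\end{gather*}
When step $k$ can be completed, $F_k^+=a_k^2F_{k+1}$. Take the scalar product of
$w_k+a_{k-1}q_{k-1}=(\theta_k-A_0)q_k$ with $(A_0-z)^{-1}q_k$, and then with
$(A_0-z)^{-1}(w_k-a_{k-1}q_{k-1})$. With $V_{-1}=0$, this gives
\begin{equation}\label{two}
(\theta_k-z)F_k=V_k+V_{k-1}+h_k,\qquad
F_k^+-a_{k-1}^2F_{k-1}=(\theta_k-z)(V_k-V_{k-1}).
\end{equation}
Multiplying the second identity by $F_k$ and using the first, we find
\begin{equation}\label{inv}
I_0=0,\qquad I_{k+1}-I_k=z(\beta_{k+1}-\beta_k)V_k .
\end{equation}
So $\beta_k$ and $I_k$ are conserved in the absence of controls.

Consider a single control $\tau_j=t$, with $\tau_{j-1}=\tau_{j+1}=0$. Then
$u_j=a_j^2\beta_{j+1}$ and $u_{j+1}=a_{j+1}^2\beta_{j+1}$. Write
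$V_k/u_k=c_k/(2-z)+(1-c_k)/(3-z)$. From \eqref{inv},
\begin{equation}\label{kick}
I_{j+2}-I_j=t\beta_{j+1}(c_j-c_{j+1})\frac z{\chi(z)},\qquad
\beta_{j+2}-\beta_j=t\beta_{j+1}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big).
\end{equation}

Let $\Omega$ be the open set of pairs $(R,\beta)$ with $0<\beta<1/3$ and
\[
0<4R<\max_{3\le z\le1/\beta}\chi(z)(1-\beta z)^2/z .
\]
For each $R>0$, the values of $\beta$ with $(R,\beta)\in\Omega$ form a nonempty
interval. For $(R,\beta)\in\Omega$, the quartic $\chi(z)(1-\beta z)^2-4Rz$ has four
simple roots with $0<z_1<2<3<z_2<z_3<1/\beta<z_4$. Hence
\[
H^2:=(1-\beta z)^2-4Rz/\chi(z)
\]
is negative exactly in the interior of
$\mathfrak e=[z_1,2]\cup[3,z_2]\cup[z_3,z_4]$. Let $\varpi_1,\varpi_2,\varpi_3$ be
the masses of these three intervals under the equilibrium measure of
$\mathfrak e$. We call $(R,\beta)$ \emph{nonresonant} if $1,\varpi_1,\varpi_2$ are
rationally independent.

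When $\tau_{k-1}=0$, we call $(\beta_k,q_k,w_k)$ the \emph{state} at step $k$. A
state is \emph{good}, with parameters $(R,\beta)\in\Omega$, if $\beta_k=\beta$,
$I_k=Rz/\chi$, and $F_k(1/\beta)>0$. Since $h_k(1/\beta)=0$ and $I_k(1/\beta)>0$, a
good state also has $F_k^+(1/\beta)>0$. These two inequalities give
\begin{equation}\label{bounds}
u_k>0,\qquad\|q_k\|<1,\qquad\|w_k\|<1/\beta .
\end{equation}
An uncontrolled step therefore leads to a good state with the same parameters. The
recursion is symmetric under reversal of the index, so each good state lies on a
two-sided uncontrolled trajectory of good states. By \eqref{bounds} and
$I_k(1/\beta)\le F_k(1/\beta)u_k$, the good states with parameters in a compact
subset of $\Omega$ form a compact set.

We use the following classical facts; see \cite{SY} and
\cite[Chapters 8 and 9]{Tes}. Let $\mathcal T$ be the set of two-sided Jacobi
matrices $J$ (with off-diagonal entries of a fixed sign) that have spectrum
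$\mathfrak e$ and are \emph{reflectionless}: each $(J-z)^{-1}_{kk}$ has purely
imaginary boundary values a.e.\ on $\mathfrak e$.
\begin{itemize}
\item[(F1)] With entrywise convergence, $\mathcal T$ is homeomorphic to
$\R^2/\mathbb Z^2$, and the shift is conjugate to the translation by
$(\varpi_1,\varpi_2)$. These masses are real analytic in the endpoints of
$\mathfrak e$.
\item[(F2)] For $J\in\mathcal T$, the function $(J-z)^{-1}_{kk}$ equals
$-(z-\zeta_1)(z-\zeta_2)$ divided by the square root of the monic polynomial whose
roots are the six endpoints. For fixed $k$, every pair $\zeta_1\in[2,3]$,
$\zeta_2\in[z_2,z_3]$ occurs.
\end{itemize}

\begin{lemma}\label{torus}
For a two-sided trajectory of good states, let $J_{kk}=\theta_k$ and
$J_{k,k+1}=J_{k+1,k}=-a_k$. Then $J\in\mathcal T$ and $(J-z)^{-1}_{kk}=F_k/H$, where
$H\sim-\beta z$ at infinity. If the parameters are nonresonant, every element of
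$\mathcal T$ arises in this way. In that case, every forward orbit is dense among
the good states with those parameters, up to sign changes of the two coordinates.
\end{lemma}

\begin{proof}
Let $h=1-\beta z$, so that $H^2=(h+2V_k)^2-4a_k^2F_kF_{k+1}$ for all $k$. Put
\[
m_k^+=\frac{h+2V_k-H}{2F_k},\qquad m_k^-=\frac{h+2V_{k-1}-H}{2F_k}.
\]
The first identity in \eqref{two} gives
\[
m_{k-1}^+(\theta_k-z-m_k^+)=a_{k-1}^2,\qquad
m_{k+1}^-(\theta_k-z-m_k^-)=a_k^2 .
\]
Since $m_k^\pm=O(1/z)$ uniformly in $k$, these functions are the continued
fractions of the two halves of $J$. Hence
$(J-z)^{-1}_{kk}=(\theta_k-z-m_k^+-m_k^-)^{-1}=F_k/H$. This function is analytic
off $\mathfrak e$, and purely imaginary and nonzero a.e.\ on $\mathfrak e$. Thus
$J\in\mathcal T$.

The matrix $J$ determines all $F_k$ and $V_k$, and so determines the state up to
the signs of the coordinates. Modulo these signs, the compact set of good states
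is therefore homeomorphic to a closed shift-invariant subset of $\mathcal T$. The
remaining claims follow from (F1) and Kronecker's theorem.
\end{proof}

\begin{lemma}\label{reach}
Admissible runs reach good states with arbitrarily large $R$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of nonresonant parameters of good states reached by
admissible runs. Let $\mathcal C$ be its closure in $\Omega$.

\textbf{Step 1: $\mathcal P$ is nonempty.} Take $\beta_0=\beta<1/3$, put
$B=1-\beta A_0$, and let $q_0=(s,s)$ with $s>0$ small. Without controls,
\[
\beta w_k=M_kq_k,\qquad q_{k+1}=\frac{M_kq_k}{\ip{q_k}{M_kq_k}^{1/2}},\qquad
M_k=B-q_kq_k^T-q_{k-1}q_{k-1}^T,
\]
where $q_{-1}=0$. The matrix $M_0$ is positive definite, and $q_1$ has positive,
unequal entries. The matrix $M_1$ is positive semidefinite with kernel $\R q_0$.
Hence $u_0,u_1>0$, $q_2q_2^T=M_1$, and $\ip{q_2}{q_0}=0$. It follows that
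$c_0\in(0,1)$ and $c_1\notin[0,1]$. Also $B-q_2q_2^T=q_0q_0^T+q_1q_1^T$ is positive
definite, so $F_2(1/\beta)>0$.

Now apply the control $\tau_0=t$. By \eqref{kick}, $I_2=Rz/\chi$, and the map
$(t,\beta_0)\mapsto(R,\beta_2)$ is a local diffeomorphism at $t=0$. So for each
$\beta<1/3$, a good state with parameters $(R,\beta)$ is reached for all small
$R>0$. By Lemma~\ref{nonres}, some of these parameters are nonresonant.

\textbf{Step 2: controls preserve $\mathcal C$.} Let $p_i\in\mathcal P$ tend to
$p\in\mathcal C$. Let $X_i$ be good states with parameters $p_i$ that tend to $X$.
We claim that, for small $|t|$, applying the control $t$ at $X$ leads to parameters
in $\mathcal C$.

The set of reachable states is invariant under sign changes of the coordinates. By
Lemma~\ref{torus}, we may thus assume that each $X_i$ is reached, after a long
uncontrolled stretch. For large $i$ and for $t$ in a fixed interval around $0$, the
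control $t$ at $X_i$ is admissible and leads to a good state. The parameters of
that state are analytic in $t$ and nonresonant at $t=0$. By (F1) they are
nonresonant for all but countably many $t$, so they always lie in $\mathcal C$.
Letting $i\to\infty$ proves the claim.

\textbf{Step 3: changing $\beta$ alone.} Fix $\zeta$ in the open gap $(z_2,z_3)$ of
$p$. By (F2), Lemma~\ref{torus}, and compactness, we can choose the $X_i$ and $X$,
placed at index $0$, so that $\chi F_1=\beta(z-2)(z-\zeta)$. The first entry of
$q_1$ then vanishes. A control at index $0$ only rescales $q_1$, so $c_0=c_1=0$ and
$R$ does not change.

Since $F_1(\zeta)=0$, \eqref{two} gives
$0<H(\zeta)^2=(V_1(\zeta)-V_0(\zeta))^2$. Here $V_k=u_k/(3-z)$ for $k=0,1$, so
$u_0\ne u_1$. By \eqref{kick} and Step~2, $\mathcal C$ contains a segment around $p$
in the $\beta$ direction. Being closed, it contains the whole slice of $\Omega$
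with that value of $R$.

\textbf{Step 4: changing $R$.} The sequence $(c_k)$ is not constant along the
trajectory of $X$. Otherwise $c_k$ or $1-c_k$ would be positive for all $k$, and
one coordinate of $q_k$ would have constant sign. This would give a positive
solution of $J\phi=2\phi$ or of $J\phi=3\phi$. Then $J\ge2$, which contradicts
$z_1<2$.

We apply Step~2 to a shift of $X$ with $c_j\neq c_{j+1}$. By \eqref{kick}, the
projection of $\mathcal C$ on the $R$ axis is open. By Step~3 it is also closed in
$(0,\infty)$, so it equals $(0,\infty)$.
\end{proof}

\subsection{Realization of the reduced iteration by MomME}

\begin{proof}[Proof of Lemma~\ref{pump}]
Take an admissible run, with steps $0,\dots,T-1$, whose state at step $T-1$ is good
and has $R>8/\ell$. By \eqref{bounds}, $|\beta V_{T-1}|\le1$ on $[\ell,1]$. On that
interval,
\begin{equation}\label{neg}
(1+2V_{T-1})^2-4a_{T-1}^2F_{T-1}F_T=1-4I_{T-1}+4\beta zV_{T-1}
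\le5-\tfrac23R\ell<0 .
\end{equation}

\textbf{Step 1: the cluster.} We show that, after an arbitrarily small change of
the controls, there are a symmetric tridiagonal matrix $\Xi$ and a positive
definite matrix $\Gamma$, indexed by $0,\dots,T$, such that
\begin{equation}\label{cluster}
\Xi\Gamma=\Gamma\Xi,\quad\Xi_{k,k+1}=a_k,\quad\Gamma_{k,k+1}=0,\quad
\Gamma_{00}=\beta_0,\quad\tau_k=a_ka_{k+1}\Gamma_{k,k+2}.
\end{equation}
For $k=T-1$ the last relation is read as $\tau_{T-1}=0$.

Split the indices into the blocks $\{j,j+1,j+2\}$ with $\tau_j\ne0$ and singletons.
Let $\mathsf N$ be the diagonal matrix that numbers the blocks consecutively. Treat
$a=(a_k)$ as a variable near its value in the run. Let $J'$ be the symmetric
tridiagonal matrix with off-diagonal $a$ whose diagonal is zero, except for an
unknown entry $y$ at the last index of each triple.

By the implicit function theorem, there is an antisymmetric $Z$ with zero diagonal
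blocks, depending smoothly on $\varepsilon$ and $J'$, such that
\[
e^{-\varepsilon Z}(\mathsf N+\varepsilon J')e^{\varepsilon Z}
=\mathsf N+\varepsilon\tilde J
\]
with $\tilde J$ block diagonal. At $\varepsilon=0$, $\tilde J$ is the block diagonal
part of $J'$. There the only nonzero entries of $Z$ are
$Z_{k,k+1}=-Z_{k+1,k}=a_k$ at the boundaries between blocks.

Let $\tilde\Gamma$ be block diagonal. It equals an unknown scalar $\pi_0$ on each
singleton, and $\pi_0+\pi_1\tilde J+\pi_2\tilde J^2$ on each triple. Here
$\pi_0,\pi_1$ are unknowns attached to the block, and
$\pi_2=\tau_j/(a_ja_{j+1})^2\ne0$. For $\varepsilon\neq0$, the matrix
$\Gamma=e^{\varepsilon Z}\tilde\Gamma e^{-\varepsilon Z}$ commutes with
$\Xi=\mathsf N/\varepsilon+J'$.

We impose $\Gamma_{00}=\beta_0$, $\Gamma_{k,k+1}=0$ inside the triples, and
$\Gamma_{k,k+1}/\varepsilon=0$ at the boundaries. These equations extend smoothly to
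$\varepsilon=0$, where they read
\[
\tilde\Gamma_{00}=\beta_0,\qquad a_j\pi_1=a_{j+1}(\pi_1+\pi_2y)=0,\qquad
a_k(\tilde\Gamma_{k+1,k+1}-\tilde\Gamma_{kk})=0 .
\]
The middle equations determine $\pi_1=y=0$, and the others determine the $\pi_0$
one after another. The Jacobian is thus invertible, and the system has a continuous
solution for small $\varepsilon$.

For $\varepsilon=0$ and the original $a$, we have $\Gamma_{kk}=\beta_k$. The
eigenvalues of $\Gamma$ on a triple are $\beta_{j+1}$ and
$\beta_j-\tau_j/a_{j+1}^2$, and both are positive by admissibility. So $\Gamma$ is
positive definite nearby.

As $\varepsilon\to0$, the numbers $a_ka_{k+1}\Gamma_{k,k+2}$ tend to the original
controls, uniformly in $a$. Using them as controls in \eqref{red} produces a new
vector $a$. For small $\varepsilon$, this defines a continuous map of a small closed
ball into itself. A fixed point, given by Brouwer's theorem, satisfies
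\eqref{cluster}, and the strict inequality in \eqref{neg} is preserved.

Let $r_0,\dots,r_T$ be the columns of $\Gamma^{1/2}$. For $k<T$ they satisfy
\[
a_kr_{k+1}+a_{k-1}r_{k-1}=(\Xi-\Xi_{kk})r_k,\qquad\ip{r_k}{r_{k+1}}=0,
\]
and consequently
\[
a_k\ip{r_k}{\Xi r_{k+1}}=a_k^2\|r_k\|^2+\tau_k=a_k^2\|r_{k+1}\|^2+\tau_{k-1}.
\]
Comparing with \eqref{red}, we get by induction
\begin{equation}\label{match}
\|r_k\|^2=\beta_k,\qquad a_k\ip{r_k}{\Xi r_{k+1}}=u_k .
\end{equation}

\textbf{Step 2: sending the cluster far away.} For large $L$, let $\nu_0$ be the
spectral measure of the vector $\mathsf v=(q_0,\sqrt L\,r_0)$ for the matrix
$\mathsf A=A_0\oplus(L+\Xi)$. Write
\[
Y_k(\lambda)=y_1(\lambda^2/L-\lambda)+y_2(1-\lambda/L)-y_3\lambda/L,\qquad
\psi_k(\mathsf A)\mathsf v=(q,\sqrt L\,r).
\]
As $L\to\infty$, $Y_k(\mathsf A)$ tends to $(y_2-y_1A_0)\oplus(y_1\Xi-y_3)$. Replace
the first two equations of \eqref{adapt} by the equivalent pair
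$\nu_0[Y_k\psi_k^2]/L=\nu_0[(1-\lambda/L)Y_k\psi_k^2]=0$. The system then converges
to one equivalent to
\begin{gather*}
\ip r{(y_1\Xi-y_3)r}=0,\qquad
\ip q{(y_2-y_1A_0)q}=\ip r{\Xi(y_1\Xi-y_3)r},\\
y_1\|q\|^2+y_2\|r\|^2=1 .
\end{gather*}
This system is nonsingular when $q,r\ne0$. Indeed, the first equation gives $y_3$
in terms of $y_1$. The second then makes $y_2$ a positive multiple of $y_1$, and
the third determines $y_1$.

Let $\gamma_0=1$ and $\gamma_k\gamma_{k+1}=a_k^{-2}$. For
$(q,r)=\gamma_k^{-1/2}(q_k,r_k)$, relations \eqref{red} and \eqref{match} show that
the solution is $(y_1,y_2,y_3)=\gamma_k(1,\theta_k,\Xi_{kk})$. The three-term
recurrence then yields $\gamma_{k+1}^{-1/2}(q_{k+1},r_{k+1})$.

By induction, the systems \eqref{adapt} for $k<T$ are nonsingular for large $L$,
and the pair $(q,r)$ at step $k\le T$ tends to $\gamma_k^{-1/2}(q_k,r_k)$. Hence
$G_k\to F_k/\gamma_k$ and $W_k\to V_k$ uniformly on $[\ell,1]$. The lemma follows
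from \eqref{neg}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Choose $\ell\in(0,1/8)$ with $144\sqrt\ell\le\delta$, and take $T$ and $\nu_0$ from
Lemma~\ref{pump}. Let $\Lambda=\kappa/2$. The positive constants $c,C,C_1,t_0,r_0,r$
below do not depend on $\Lambda$ or $M$.

\medskip
\textbf{Step 1: an auxiliary measure $\rho$.} Let
$\nu=\nu_0+\varepsilon w(\lambda)\,d\lambda$. Here $w\ge0$ is smooth, vanishes for
$\lambda\le1/2$, and equals $\lambda^{-4T-4}$ for $\lambda\ge1$. For small
$\varepsilon>0$, there are $Y_0,\dots,Y_{T-1}$ adapted to $\nu$, and the boundary
values of $G_{T-1},G_T,W_{T-1}$ on $[\ell,1]$ are close to those for $\nu_0$.
Consider
\begin{equation}\label{Q}
Q(x)=G_{T-1}x^2-(h+2W_{T-1})x+G_T
=\int\frac{(\psi_T-x\psi_{T-1})^2}{\lambda-z}\,d\nu-hx,
\end{equation}
at first with $h=1$.

For $\im z>0$, the imaginary part of the corresponding binary quadratic form is
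positive definite. Scaling its real part to zero never creates a real or infinite
root. So $Q$ has exactly one root $m(z)$ in the upper half-plane, and $m$ is
analytic.

At infinity, $G_{T-1},G_T,W_{T-1}$ are $O(1/z)$ and have bounded derivatives, up to
the real axis. There $m=2G_T/(1+2W_{T-1}+\sqrt{\Delta_T})$, because this root lies
in the upper half-plane far along the imaginary axis. Thus $m$ is the Cauchy
transform of a finite positive measure $\rho$, which has a Lipschitz density on some
half-line $[r_0,\infty)$.

Let $x=\omega_T/\omega_{T-1}$ and $z=0$. Lemmas~\ref{poly} and~\ref{orth}(A) give
$Q(x)=\omega_T^2S_{T-1}-x=0$ and $Q'(x)=2\omega_T\omega_{T-1}S_{T-1}-1=1$. So $Q$ is
negative at some real point. At that point $Q$ increases with $z<1/2$, and
$G_{T-1}>0$ for such $z$. Hence $Q$ has two distinct real roots for all $z<2t_0$,
for some $t_0>0$. Therefore $\rho$ is supported in $[2t_0,\infty)$.

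Subtracting from the numerator in \eqref{Q} its value at $\lambda=z$, we can write
\begin{equation}\label{Phi}
Q(x)=\big(G_0(z)-\Phi(z,x,h)\big)\big(\psi_T(z)-x\psi_{T-1}(z)\big)^2 .
\end{equation}
Here $\Phi$ is a real polynomial, quadratic in $x$, divided by
$(\psi_T-x\psi_{T-1})^2$. It depends only on the moments of $\nu$ of orders less than
$4T$. In particular $G_0=\Phi(z,m(z),1)$.

We may compute $\Phi$ from the finitely supported measure $\bar\nu$ of
Lemma~\ref{poly}, with $K=T$. Bars denoting the corresponding functions,
\begin{equation}\label{bar}
\Phi=\bar G_0-\bar Q(x)/(\psi_T-x\psi_{T-1})^2 .
\end{equation}
Fix $C_1$, and let $|z|$ be large and $|x|\le C_1|z|^{1/2}$. Since
$\psi_{T-1}/\psi_T=O(z^{-2})$, the denominator in \eqref{bar} does not vanish. If
also $|h|\le1$, differentiation gives $\psi_T^2\,\partial_x\Phi=h+O(|z|^{-1/2})$.
Integrating from $\operatorname{Re}x$ to $x$, we obtain, for large real $\lambda$ and
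$h\in[-1,1]$,
\begin{equation}\label{imag}
\big|\psi_T(\lambda)^2\,\im\Phi(\lambda,x,h)-h\im x\big|\le\tfrac15|\im x| .
\end{equation}

We need three lower bounds on $\rho'=\im m/\pi$.
\begin{itemize}
\item[(a)] On $[\ell,1]$ we have $\rho'\ge c$, because for $\nu_0$ the roots of $Q$
are nonreal there.
\item[(b)] For large $t$ we have $\rho'(t)\ge ct^{-4}$, by \eqref{imag} and
$\im G_0=\pi\varepsilon w$.
\item[(c)] The function $\ln\rho'$ is locally integrable on $[1,\infty)$. Indeed,
$\Phi$ is real for real arguments. So on a bounded interval we have, a.e.,
\[
\pi\varepsilon w=\im\Phi\le
C\,\im m\,(1+|m|)^3\,|\psi_T-m\psi_{T-1}|^{-4}.
\]
Both $m$ and $\psi_T-m\psi_{T-1}$ are nonzero functions of bounded type in the upper
half-plane, so the logarithms of their moduli are locally integrable.
\end{itemize}

\textbf{Step 2: continuing the adapted sequence.} Convolve $\rho$ with a smooth
probability kernel rescaled to width $\Lambda^{-1/2}$. Multiply the result by a
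smooth cutoff, rescaled so that it equals $1$ up to $\Lambda/16$ and $0$ beyond
$\Lambda/8$. For large $\Lambda$ this gives a positive measure $\rho_\Lambda$ on
$[t_0,\Lambda/8]$.

Its Cauchy transform $m_\Lambda$ tends to $m$ locally uniformly off the real axis.
It is $O(\Lambda^{1/2})$ everywhere, and $O(1)$ for $|z|\ge2r_0$ because the density
is Lipschitz there. Expand it as a continued fraction:
\[
m_{\Lambda,T}=m_\Lambda,\qquad1/m_{\Lambda,k}=y_k-m_{\Lambda,k+1}\quad(k\ge T).
\]
Each $m_{\Lambda,k}$ is the Cauchy transform of a positive measure, and each $y_k$
is a real linear polynomial with negative slope. Put
\[
p(z)=z(1-z/\Lambda),\quad h(z)=p'(z),\quad
Y_k=y_k\circ p,\quad n_k=m_{\Lambda,k}\circ p\quad(k\ge T),
\]
and let $G^\Lambda(z)=\Phi(z,n_T(z),h(z))$. Define a functional on polynomials by
\[
\nu_\Lambda[P]=-\frac1{2\pi i}\oint P(z)G^\Lambda(z)\,dz,
\]
the integral being over a large circle.

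We claim that the whole sequence $(Y_k)_{k\ge0}$ is adapted to $\nu_\Lambda$. Since
$n_k=O(z^{-2})$, \eqref{bar} gives $G^\Lambda=\bar G_0+O(z^{-4T-1})$. So
$\nu_\Lambda$ and $\nu$ have the same moments of orders less than $4T$, which proves
\eqref{adapt} for $k<T$.

In the rest of this step, $G_k$ and $W_k$ are the Laurent series at infinity formed
with $\nu_\Lambda$. We prove by induction on $k\ge T$ that
\begin{equation}\label{ind}
W_{k-1}=O(z^{-3}),\qquad G_{k-1}n_k^2-(h+2W_{k-1})n_k+G_k=0 .
\end{equation}
For $k=T$ this follows from \eqref{adapt} and \eqref{Phi}. Assume it for $k$. Since
$Y_k=1/n_k+n_{k+1}$,
\[
Y_kG_k=h+2W_{k-1}-G_{k-1}n_k+G_kn_{k+1}=h+O(z^{-3}).
\]
On the other hand,
\[
Y_kG_k=\nu_\Lambda\Big[\frac{Y_k(z)-Y_k(\lambda)}{\lambda-z}\psi_k^2\Big]
+W_k+W_{k-1},
\]
where the first term is a polynomial in $z$. That polynomial must equal $h$, and
$W_k=O(z^{-3})$. As $h(0)=1$, this proves \eqref{adapt} at step $k$. It also gives
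\[
Y_kG_k=h+W_k+W_{k-1},\qquad G_{k+1}-G_{k-1}=Y_k(W_k-W_{k-1}).
\]
The second identity holds because the difference of its two sides is a polynomial
that vanishes at infinity. Now divide the quadratic relation in \eqref{ind} by
$n_k^2$ and substitute $1/n_k=Y_k-n_{k+1}$. The two identities turn the result into
\eqref{ind} for $k+1$, and the claim is proved.

\medskip
\textbf{Step 3: replacing $\nu_\Lambda$ by a positive measure.} The bounds on
$m_\Lambda$ give $|n_T(z)|\le C_1|z|^{1/2}$ for $|z|\ge4r_0$. Fix $r\ge4r_0$ so large
that the estimates of Step~1 apply for $|z|\geq r/2$ and that $\nu_0$ is supported
in $[2,r)$.

If $p(z)\in[t_0,\Lambda/8]$, then $z$ is real, $0<z<\Lambda$, and
$h(z)^2=1-4p(z)/\Lambda\ge1/2$. Thus $G^\Lambda$ is analytic on
$\{|z|\ge r\}\setminus[r,\Lambda]$, with continuous boundary values. Shrinking the
contour gives
\[
\nu_\Lambda[P]=-\frac1{2\pi i}\oint_{|z|=r}PG^\Lambda\,dz
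+\int_r^\Lambda Pw_\Lambda\,d\lambda,\qquad w_\Lambda=\frac1\pi\im G^\Lambda .
\]
On the real axis, $\im n_T=\pi\operatorname{sign}(h)\,\rho_\Lambda'\circ p$. By
\eqref{imag} and (b), $w_\Lambda\ge0$ everywhere, and
$w_\Lambda\ge c\lambda^{-4T-4}$ on $[2r,\Lambda/16]$.

On the circle $|z|=r$, $G^\Lambda$ converges boundedly, and almost everywhere, to
the Cauchy transform $\Phi(z,m(z),1)$ of $\nu$. Let $\sigma_\Lambda$ be the positive
measure equal to $\nu$ on $[\frac12,r]$ and to $w_\Lambda\,d\lambda$ on
$[r,\Lambda]$. Then, as $\Lambda\to\infty$,
\[
\Big|\nu_\Lambda[P]-\int P\,d\sigma_\Lambda\Big|\le o(1)\max_{|z|=r}|P(z)| .
\]

Fix $M'>2M$, to be chosen in Step~4, and let $K=\lceil M'\sqrt\Lambda\rceil$. Apply
Lemma~\ref{jensen} on $[2r,\Lambda/16]$. For $\deg P\le4K$, it bounds the maximum
above by $\int|P|\,d\sigma_\Lambda$ times a constant that depends on $M'$ but not on
$\Lambda$. So for large $\Lambda$, the functional $\nu_\Lambda-\sigma_\Lambda$ has
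norm at most $1/2$ on these polynomials, viewed as a subspace of
$L^1(\sigma_\Lambda)$.

By the Hahn--Banach theorem, there is a real function $\varphi$ with
$|\varphi|\le1/2$ such that $\nu_\Lambda[P]=\int P(1+\varphi)\,d\sigma_\Lambda$ for
$\deg P\le4K$. Hence $Y_0,\dots,Y_{K-1}$ are adapted to the positive measure
$(1+\varphi)\sigma_\Lambda$ on $[\frac12,\Lambda]$.

We run MomME on the associated instance. We add the eigenvalues $\frac12$ and
$\Lambda$, with zero initial error, so that the condition number is exactly
$\kappa$. Note that $E_0\le2\nu_\Lambda[1]=2\nu[1]$.

\medskip
\textbf{Step 4: the error decays slowly.} Define $U_{T-1}=0$, $U_T=1$, and
$U_{k+1}=y_kU_k-U_{k-1}$. These are the denominators of the continued fraction of
$m_\Lambda$. So $U_k$ is the orthogonal polynomial of degree $k-T$ for
$\rho_\Lambda$, and $U_k(0)>0$ for $k\ge T$.

The remainder at $0$ of the corresponding convergent is
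\[
\mathcal E_k=\int\frac{U_k(t)^2}{U_k(0)^2}\,\frac{d\rho_\Lambda(t)}t
=\min_{P(0)=1,\ \deg P\le k-T}\int P(t)^2\,\frac{d\rho_\Lambda(t)}t .
\]
The formula for the difference of consecutive convergents gives
$\mathcal E_k-\mathcal E_{k+1}=1/(U_k(0)U_{k+1}(0))$.

The sequences $\omega_k$ and $U_k(0)$ satisfy the same recurrence, so
$\omega_kU_{k+1}(0)-\omega_{k+1}U_k(0)=\omega_{T-1}>0$. Therefore
$\omega_k\le\omega_TU_k(0)$, and Lemma~\ref{poly} gives
\begin{equation}\label{tail}
E_k\ge\sum_{j=k}^{K-1}\frac1{\omega_j\omega_{j+1}}
\ge\frac{\mathcal E_k-\mathcal E_K}{\omega_T^2},\qquad T\le k<K .
\end{equation}

We apply Lemma~\ref{jensen} to $P^2$ on $[2\ell,\Lambda/16]$, with the weight
$\rho_\Lambda'(t)/t$. Its hypothesis holds uniformly in $\Lambda$ by (a), (b), and
(c), since the logarithm of an average is at least the average of the logarithm. We
obtain
\[
\mathcal E_k\ge c\exp\big(-18k\sqrt{32\ell/\Lambda}\,\big)
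\ge c\,e^{-\delta k/\sqrt\kappa}.
\]
The Chebyshev polynomial for $[t_0,\Lambda]$ gives
$\mathcal E_K\le Ce^{-cK/\sqrt\Lambda}$. We can therefore choose $M'$, independently
of $\Lambda$, so that $\mathcal E_K\le\mathcal E_k/2$ for $T\le k\le M\sqrt\kappa$.

Now \eqref{tail} and $E_0\le2\nu[1]$ prove the theorem for these $k$, with a
constant independent of $M$ and $\kappa$. For $k<T$, use $E_k\ge E_T$ and decrease
the constant. \hfill$\square$

\appendix
\section{Two estimates from potential theory}

The first estimate is a form of the classical argument of Bernstein, Walsh, and
Szeg\H{o}.

\begin{lemma}\label{jensen}
Let $0<2s\le S$, and let
\[
\phi(t)=\frac{\sqrt{sS}}{\pi t\sqrt{(t-s)(S-t)}},\qquad s<t<S .
\]
Let $v\ge0$ satisfy $\int_s^S\phi\,\ln^+(1/v)\,dt\le N$. Then every polynomial $P$ of
degree at most $d$ satisfies
\[
\max_{|z|\le s/2}|P(z)|\le C(s,N)\,e^{9d\sqrt{s/S}}\int_s^S|P|\,v\,dt .
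\]
Moreover, $\int_s^S\phi\,\ln^+t\,dt$ is bounded independently of $S$.
\end{lemma}

\begin{proof}
Let $g$ be the Green function of the complement of $[s,S]$ with pole at infinity,
and let $\phi_z$ be the density of harmonic measure at $z$. Then $\phi_0=\phi$ and
\[
g(0)=\ln\frac{\sqrt S+\sqrt s}{\sqrt S-\sqrt s}\le3\sqrt{s/S}.
\]
For $|z|\le s/2$, Harnack's inequality gives $g(z)\le3g(0)$ and $\phi_z\le3\phi$. By
subharmonicity and Jensen's inequality,
\[
\ln|P(z)|\le d\,g(z)+\int\phi_z\ln|P|
\le d\,g(z)+\ln\int|P|v+3\int\phi\ln^+(3\phi)+3N .
\]
The formula for $\phi$ shows that $\int\phi\ln^+(3\phi)$ and $\int\phi\ln^+t$ are
bounded independently of $S$.
\end{proof}

\begin{lemma}\label{nonres}
For all but countably many $\beta\in(0,1/3)$, there are only countably many $R$ for
which $(R,\beta)\in\Omega$ is resonant.
\end{lemma}

\begin{proof}
Let $(p_1,p_2,p_3)=(2,3,1/\beta)$ and $(n_1,n_2,n_3)=(1,1,2)$. As $R\to0$, the
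$i$th interval of $\mathfrak e$ shrinks to $p_i$. Its capacity $C_i$, a quarter of
its length, satisfies
\[
n_i\ln C_i=\ln(Rp_i/\beta^2)-\sum_{j\ne i}n_j\ln|p_i-p_j|+o(1).
\]
The equilibrium potential is constant on $\mathfrak e$. Integrating it against the
arcsine measure of the $i$th interval shows that
\[
\varpi_i\ln C_i+\sum_{j\ne i}\varpi_j\ln|p_i-p_j|
\]
is independent of $i$, up to $o(1)$.

Write $\varpi_i=n_i(1+\epsilon_i)/4$, so that $\sum n_i\epsilon_i=0$. The terms of
order $\ln R$ show that $\epsilon_i\to0$. Then $\epsilon_i\ln R+\ln p_i$ is
independent of $i$ up to $o(1)$. Hence
\[
\epsilon_i\ln(1/R)\longrightarrow\ln p_i-\tfrac14\sum_jn_j\ln p_j .
\]
For all but countably many $\beta$, the limits for $i=1$ and $i=2$ are rationally
independent. For such $\beta$, each nontrivial integer combination of $\varpi_1$ and
$\varpi_2$ is a nonconstant analytic function of $R$. It therefore takes integer
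values at only countably many points.
\end{proof}

\end{document}
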